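# A large panel reveals the business cycle in real time even when its trends are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Business cycle indices are often built by detrending many series separately and averaging the residuals. We show that with boosted HP filters this can be inconsistent under every choice of tuning, and we determine what the same data do permit. The panel may mix stationary, fractional, near-integrated and higher order integrated series, with common trends of several orders and sparse cross-sectional dependence, all unknown and nonparametric. One procedure separates the cycle from the trends and is asymptotically equivalent, at every date including the last, to the optimal linear filter of the true model. Under Gaussian shocks it is efficient and delivers valid confidence intervals. With $N$ series integrated of order $\alpha$, the optimal mean squared error is of order $N^{-1/(2\alpha)}$.

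## 1 Introduction

Stabilization policy requires an estimate of where the economy now stands in the business cycle. Such estimates are unreliable, largely because trend and cycle are hardest to tell apart at the end of a sample (Orphanides and van Norden, 2002). Hundreds of macroeconomic series are now available, but each carries a trend whose form is unknown.

For a single series $x_t=f_t+c_t$, $t\le n$, the filter of Hodrick and Prescott (1997) estimates the trend by $S_\lambda x$. Here $S_\lambda=(I+\lambda D_nD_n')^{-1}$ and $D_n'$ takes second differences. Phillips and Jin (2021) showed that stochastic trends can survive this filter. Phillips and Shi (2021) therefore proposed the boosted HP (bHP) filter, whose fitted cycle is $(I-S_\lambda)^mx$. Mei, Phillips and Shi (2022, hereafter MPS) extended its theory to higher order integrated and local unit root (LUR) trends, and Biswas, Sabzikar and Phillips (2022) treated long memory.

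These consistency results divide the data by a power of $n$, which sends any stationary cycle to zero. They do not say that the cycle is recovered, and with one series even the optimal filter leaves an error that does not vanish. The empirical work of MPS points to a way forward. They filter 246 US series with varied trends and average the standardized residuals into a cyclical index. No theory accompanies that index.

This paper asks whether such an index recovers the cycle, how well any method could do so, and whether the best accuracy is attainable in real time without knowing the trends. The answers are as follows.

1. Averages of bHP residuals can be inconsistent when there is a common trend, and can lose a power of $N$ when there is none. This holds even if each series is tuned with knowledge of the true cycle (Proposition 1).
2. A feasible nonparametric estimator of the cyclical component of a given series is asymptotically equivalent to the optimal filter at every date. It also estimates its own error variance (Theorem 1). This is the main result.
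3. In a panel of $I(\alpha)$ series that also contains $N_0$ stationary series, the optimal mean squared error has order $(1+N_0)^{-1+1/(2\alpha)}N^{-1/(2\alpha)}$. In the canonical model, real-time estimation multiplies it by exactly $2\alpha$ (Corollary 1).

The closest earlier work concerns nonstationary factor models. Principal components in levels are consistent when idiosyncratic components are stationary (Bai, 2004), and can be spurious otherwise (Onatski and Wang, 2021). Bai and Ng (2004) and Barigozzi, Lippi and Luciani (2021) allow idiosyncratic unit roots. Their level estimates retain an average of those unit roots, with variance of order $t/N$, which is too large to reveal a stationary cycle when $N<n$. Barigozzi and Luciani (2019, 2023) use a parametric Kalman smoother and apply it to the output gap. Their 2019 consistency theorem assumes stationary idiosyncratic components, with an informal extension to a known, vanishing fraction of unit roots.

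Ammon, Hartl and Tschernig (2026) study principal components when factors differ in memory. Hamilton, Ma and Xi (2026) apply principal components to the residuals of Hamilton's (2018) regression, without classifying the series. Their target is the factor in forecast errors, which include shocks to trends. Efficient factor estimation in stationary panels is treated by Breitung and Tenhofen (2011) and Choi (2012). The use of a cross-section to mitigate end-of-sample problems is familiar from Altissimo et al. (2010). None of these papers gives the efficiency bound for the cycle under unknown trends or attains it.

Our procedure borrows nonparametric spectral weighting from Hannan (1963), tapering from Velasco (1999), second-order source separation from Belouchrani et al. (1997), and covariance thresholding from Bickel and Levina (2008) and Fan, Liao and Mincheva (2013). Two further difficulties arise here. Trends dominate at the lowest frequencies, where their spectra cannot be learned, and errors in the loadings are multiplied by nonstationary factors. Lemmas 1 and A.3 resolve them.

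Section 2 gives the model and the basic lemma. Section 3 states the three results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Filtering a panel with unknown trends

We observe the $N$-vector
$$
x_t=L_0c_t+\sum_{s=1}^qL_sF_{st}+e_t+\mu_t,\qquad 1-d\le t\le n. \tag{1}
$$
The vector $c_t$ is the stationary common cycle. The $F_{st}$ are $q\ge0$ groups of common trends, in increasing order of persistence. The vector $e_t$ holds idiosyncratic trends and noise, and $\mu_t$ is a smooth drift. The integer $d\ge1$ is a known upper bound on the orders of integration.

Put $G_t=(c_t',F_{1t}',\dots,F_{qt}')'$, which has fixed dimension $r$, and $L=(L_0,\dots,L_q)$. Let $\ell_{is}'$ be row $i$ of $L_s$. The target is
$$
\chi_t=\ell_{10}'c_t=b'G_t,\qquad b=(\ell_{10}',0')'.
$$
If the first series is log GDP, $\chi_t$ is a measure of the output gap.

A star denotes conjugate transposition and a dot denotes a derivative in $\omega$. We write $z=e^{\mathbf i\omega}$ and $\int$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\omega$. Inequalities between Hermitian matrices, including $A=(1+o(1))B$, refer to quadratic forms. The model may change with $n$, but the constants $C$, $C_l$ and $\epsilon>0$ do not.

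**Assumption 1 (dynamics).**

(a) $\Delta^d(G_t',e_t')'=\sum_{j\in\mathbb Z}\Theta_j\varepsilon_{t-j}$. All coordinates of all $\varepsilon_t$ are independent, with mean zero, variance one and sub-Gaussian norm at most $C$. The function $\Theta(\omega)=\sum_j\Theta_jz^{-j}$ is smooth on the circle away from zero, and $\|\Theta^{(l)}(\omega)\|\le C_l|\omega|^{-l}$ for all $l\ge0$.

(b) The pseudo-spectrum $M=|1-z|^{-2d}\Theta\Theta^*$ equals $\operatorname{diag}(\Phi,\Sigma)$, with $\Phi=\operatorname{diag}(\Phi_0,\dots,\Phi_q)$. Moreover $M\ge C^{-1}I$ and $\pm\dot M\le CM/|\omega|$.

(c) The cycle is a stationary linear process in $\varepsilon$, and $\|\Phi_0\|+\|\dot\Phi_0\|\le C$. Put $\phi_0=1$ and $\phi_s=\|\Phi_s\|$ for $s\ge1$. Then $\Phi_s\ge C^{-1}\phi_sI$ at every frequency, and $\phi_s/\phi_{s-1}\ge(\log n)^\epsilon$ at $\omega=1/\log n$.

(d) $\max_{|t|\le2n}\|\Delta^{d+l}\mu_t\|=O_p(n^{1-l})$ for every fixed $l\ge0$.

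Let $g_i=\Sigma_{ii}$, $W=\operatorname{diag}(1/g_i)$ and $\Gamma=W^{1/2}\Sigma W^{1/2}$. The pseudo-spectrum of the panel is $\Omega=L\Phi L'+\Sigma$.

**Assumption 2 (cross-section).** At every nonzero frequency:

(a) $n^\epsilon\le N\le n^{1-\epsilon}$, $\|\ell_{is}\|\le C$, $L'L\ge C^{-1}NI$ and $\|b\|\ge C^{-1}$;

(b) $\Gamma\ge C^{-1}I$ and $\max_i\sum_j|\Gamma_{ij}|^{1/2}\le C$;

(c) $\phi_s\le Cg_i$ whenever $\ell_{is}\ne0$;

(d) $\|W^{1/2}Lu\|^2\ge(\log n)^2\sum_{s\ge1}\|u_s\|^2/\phi_s$ for all $u=(u_0',\dots,u_q')'$.

**Example 1.** Each $e_{it}$ may be an invertible ARMA process, an $I(\alpha_i)$ process with real $\alpha_i\le d$, an LUR process with a parameter of either sign, or a sum of independent processes of these kinds. Polynomial drifts of any fixed degree, scaled as in MPS, belong to $\mu_t$. So does the exponential term created by initializing an LUR process at zero.

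Assumptions 2(c) and (d) hold, for instance, in a panel with fixed positive shares of three types, each with well-conditioned loadings:

- stationary series that load on the cycle;
- series with $I(1)$ idiosyncratic parts that also load on common $I(1)$ trends;
- series with $I(2)$ idiosyncratic parts that load on common $I(2)$ trends as well.

The type of each series is unknown.

**Remark 1.** Block diagonality makes trends and cycle uncorrelated, as in the simulations of MPS. Some such restriction is needed to define $\chi_t$, since otherwise a multiple of $c_t$ could be moved into $F_{st}$. Assumption 2(c) requires each idiosyncratic component to be at least as persistent as the common trends in that series. It excludes cointegration among the observed series.

### 2.1 The Efficiency Bound

A filter $\sum_jw_j'x_{t-j}$ with real weights has transfer function $w(\omega)=\sum_jw_jz^j$. Its risk is
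$$
\mathcal R(w)=\int\big\{(L'w-b)^*\Phi(L'w-b)+w^*\Sigma w\big\}. \tag{2}
$$
The integrand is at least $C^{-1}(\|L'w-b\|^2+\|w\|^2)$. Since $\|L\|^2\lesssim N$, every filter satisfies
$$
\mathcal R(w)\gtrsim 1/N. \tag{3}
$$

Let $y_t=\Delta^dx_t$. A *difference filter on a set of dates* $T$ is $\langle v,y\rangle=\sum_jv_j'y_{t-j}$, with $v_j=0$ unless $t-j\in T$. It corresponds to $w=(1-z)^dv$, and we write $\mathcal R(v)$ for its risk.

Let $\chi_t^{\rm opt}$ be the linear projection of $\chi_t$ on the drift-free differences $y_u^0=\Delta^d(x_u-\mu_u)$, $1\le u\le n$. Its mean squared error is
$$
R_t=\min\{\mathcal R(v):v\text{ is a difference filter on }\{1,\dots,n\}\}.
$$
This is the classical signal extraction benchmark (Whittle, 1963; Bell, 1984), and it uses every parameter of the true model. Under Gaussian shocks the conditional law of $\chi_t$ is $N(\chi_t^{\rm opt},R_t)$, so no nonlinear function of these differences does better.

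### 2.2 Localization by Boosting

Define
$$
\delta=1/\log n,\quad \nu=n^{\epsilon/4},\quad \omega_k=\nu^{k+1}/n\ \ (k=0,1,2),\quad \eta=\nu(n^{-1/2}+N^{-1}).
$$
Both $N\omega_2$ and $N\eta^2$ tend to zero at a polynomial rate. Put $n_1=\lfloor n/10\rfloor$ and $T=\{4n_1+1,\dots,n\}$. We do not estimate spectra below $\omega_1$. Instead we penalize the use of those frequencies:
$$
\mathcal R_+(v)=\int_{|\omega|\ge\omega_1}\big\{(L'w-b)^*\Phi(L'w-b)+w^*\Sigma w\big\}+n^4\int_{|\omega|<\omega_1}\|v\|^2. \tag{4}
$$
The integrand in (2) is at most $CN\|v\|^2+C$, so for large $n$
$$
\mathcal R(v)\le\mathcal R_+(v)+C\omega_1. \tag{5}
$$

**Lemma 1.** *Let Assumptions 1 and 2 hold and $0.49n\le t\le n$. Let $w$ be any square summable filter with finite risk. If $t>0.98n$, suppose that it uses no date after $n$. Then there is a difference filter $\bar v$ on $T$ with*
$$
\mathcal R_+(\bar v)\le(1+o(1))\mathcal R(w),
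$$
*uniformly in $t$ and $w$.*

**Remark 2.** The proof tapers $w$ and then applies the residual operator of a one-sided smoother $m$ times. As in Lemma 1 of MPS, repetition shrinks slowly varying exponentials by a factor raised to the power $m$. The cost in risk is negligible. In particular, overstating $d$ does not change $R_t$ to first order.

## 3 Applications

### 3.1 Averages of Boosted HP Cycles

Write $x_i=(x_{i1},\dots,x_{in})'$ and consider the class of indices
$$
\mathcal C=\Big\{\sum_{i=1}^N\kappa_i(I-S_{\lambda_i})^{m_i}x_i:\ 0\le\kappa_i\le n,\ \lambda_i>0,\ m_i\ge1\Big\}.
$$
For procyclical series the index of MPS has this form, with $\kappa_i$ accounting for standardization and averaging.

Let $c_t$ be a scalar Gaussian cycle satisfying Assumption 1. Call a process *standard $I(2)$* if its second differences are i.i.d. $N(0,1)$. In the following designs all components are independent.

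- **DGP A.** $x_{it}=c_t+a_iF_t+e_{it}$, where $F$ and every $e_i$ are standard $I(2)$, and $a_i$ alternates between 1 and 2.
- **DGP B.** $x_{it}=c_t+e_{it}$, where $e_{it}$ is i.i.d. $N(0,1)$ for $i\le N_0=\lceil N^{1/4}\rceil$ and standard $I(2)$ otherwise.

**Proposition 1.** *If $n^\epsilon\le N\le n^{2/5}$, then with probability tending to one*
$$
\inf_{\tilde c\in\mathcal C}\frac1n\sum_{t=1}^n(\tilde c_t-c_t)^2\gtrsim
\begin{cases}1&\text{under DGP A},\\ N^{-1/4}&\text{under DGP B}.\end{cases}
$$

The infimum is taken after the data and the cycle are realized, so it covers every stopping rule. By Corollary 1 below, $R_t$ has order $N^{-1/4}$ under DGP A and $N^{-7/16}$ under DGP B.

### 3.2 Efficient Extraction in Real Time

The following procedure takes only $d$ and $\epsilon$ as inputs about the model. If $t<n/2$, first reverse the order of the observations, which preserves the assumptions.

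**Algorithm 1.** *The adaptive panel filter*

**Step 1 (periodograms).** Take a nonzero smooth function $h$ with compact support in $(0,1)$. Let $h_u$ be proportional to $h(u/n_1)$, with $\sum_uh_u^2=1$. For $a=1,2$ and each $\theta=2\pi k/n_1$ in $[\omega_1,\pi]$, compute
$$
X_a(\theta)=(1-e^{-\mathbf i\theta})^{-d}\sum_{u=1}^{n_1}h_u\,y_{u+2(a-1)n_1}e^{-\mathbf iu\theta}+\zeta_a(\theta).
$$
The real and imaginary coordinates of the $\zeta_a(\theta)$ are independent simulated $N(0,n^{-2})$ variables. Divide $[\omega_1,\pi]$ into bands whose endpoint ratios lie in $[1+\delta,1+3\delta]$. Let $\hat\Omega_a(\omega)$ be the average of $X_aX_a^*$ over the band containing $\omega$.

**Step 2 (separation of cycle and trends).** Let the diagonal matrix $\Lambda$ hold the eigenvalues of $\operatorname{Re}\hat\Omega_1(\pi)$ that exceed $\delta N$, with orthonormal eigenvectors $U$. Put
$$
\tilde L=U\Lambda^{1/2},\qquad H=\Lambda^{-1}\tilde L'\operatorname{Re}\hat\Omega_1(\delta)\,\tilde L\Lambda^{-1}.
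$$
Sort the eigenvalues of $H$ upward, and begin a new group whenever a successive ratio exceeds $\log\log n$. Let $U_0,U_1,\dots$ hold the orthonormal eigenvectors of the groups. Obtain $\hat L_s$ from $\tilde LU_s$ by setting to zero every row of norm at most $\eta$. Put $\hat b=(\hat\ell_{10}',0')'$.

**Step 3 (spectra).** Let $P_0$ be the coordinate projection on group 0. In each band compute
$$
\hat W=(\operatorname{diag}\hat\Omega_1)^{-1},\qquad \hat J=\hat L'\hat W\hat L+P_0,\qquad\hat\Pi=\hat J^{-1}\hat L'\hat W.
$$
Let $\hat\Phi$ be the block diagonal part of $\hat\Pi\hat\Omega_2\hat\Pi'$, except that $\hat\Phi_0(\omega)=\hat\Phi_0(\delta)$ for $\omega<\delta$. Obtain $\hat\Sigma$ from $\hat\Omega_2-\hat L\hat\Phi\hat L'$ by setting to zero each off-diagonal entry of modulus at most $\{\delta/(\hat W_{ii}\hat W_{jj})\}^{1/2}$. Extend to negative frequencies by conjugation.

**Step 4 (filter).** Let $\hat{\mathcal R}$ be (4) with $(\hat L,\hat b,\hat\Phi,\hat\Sigma)$ in place of $(L,b,\Phi,\Sigma)$. Let $\hat v$ minimize this quadratic function over difference filters on $T$. Report
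$$
\hat\chi_t=\langle\hat v,y\rangle,\qquad\hat R_t=\hat{\mathcal R}(\hat v).
$$

All steps are well defined with probability tending to one.

**Theorem 1.** *Under Assumptions 1 and 2, for every sequence of dates $t\in\{1,\dots,n\}$,*
$$
\frac{\hat\chi_t-\chi_t^{\rm opt}}{\sqrt{R_t}}\to_p0\qquad\text{and}\qquad\frac{\hat R_t}{R_t}\to_p1.
$$
*If the shocks are Gaussian, then in addition*
$$
(\hat\chi_t-\chi_t)\big/\hat R_t^{1/2}\rightsquigarrow N(0,1).
$$

Thus nothing is lost to first order by not knowing the number of factors, which of them are trends, the orders of integration, the short-run dynamics or the pattern of cross-sectional dependence. At $t=n$ under Gaussian shocks, $\hat\chi_n\pm1.96\hat R_n^{1/2}$ is an asymptotic 95% interval for the current cycle. Its length matches that of the interval computed from the true model.

**Remark 3.** Because the model may vary with $n$, the theorem is uniform over the class. It covers autoregressive roots that approach unity at any rate in the idiosyncratic components. The perturbation $\zeta_a$ is a technical device that makes estimates from distant windows independent with high probability.

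### 3.3 Mixtures of Stationary and Integrated Series

**Corollary 1.** *Let Assumptions 1 and 2 hold with a scalar cycle. Suppose that $N_0\le N/2$ series have $g_i\asymp1$ and $|\ell_{i0}|\asymp1$. Suppose the others have $g_i\asymp|\omega|^{-2\alpha}$, where $1/2<\alpha\le d$, and that their loading matrix $L_{(1)}$ satisfies $L_{(1)}'L_{(1)}\gtrsim NI$. Put*
$$
r_N=(1+N_0)^{-1+1/(2\alpha)}N^{-1/(2\alpha)}.
$$

*(a) $R_t\asymp r_N$ uniformly in $t$. Hence $\hat\chi_t-\chi_t=O_p(r_N^{1/2})$.*

*(b) Suppose also that $q=0$, all loadings equal one, $\Phi_0=1$, $\Sigma$ is diagonal with entries $1$ or $|1-z|^{-2\alpha}$, and $N_0=o(N)$. Then*
$$
R_{\lceil n/2\rceil}\sim\frac{r_N}{2\alpha\sin\{\pi/(2\alpha)\}},\qquad R_n\sim2\alpha\,R_{\lceil n/2\rceil}.
$$

**Remark 4.** The two kinds of series complement each other. With $\alpha=1$ and $N_0=\sqrt N$, either group alone gives a mean squared error of order $N^{-1/2}$, while together they give $N^{-3/4}$. The integrated series measure the high frequencies of the cycle and the stationary series measure the low ones. The filter on the stationary series must therefore be low-pass. Every bHP residual filter is high-pass, which explains the loss under DGP B.

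## 4 Conclusion

A panel of trending series contains enough information to recover the business cycle at the current date, and the optimal accuracy is attainable without a parametric model of the trends. Averaging separately boosted series does not in general attain it. The weights must vary across both series and frequencies, and they must cancel the common trends.

The results are asymptotic, and the thresholds in Algorithm 1 have not been calibrated for samples of the usual size. The theory does not cover structural breaks, cointegrated observables, correlation between trends and cycle, or panels with $N\ge n$.

## Appendix A: Proofs

### A.1 Preparatory Results

A quantity is *negligible* if it is $O(n^{-K})$, or $O_p(n^{-K})$ when random, for every $K$. By time reversal we may take $t\ge0.49n$. Assumption 2(b) gives $\Sigma\asymp W^{-1}$. Applying Gronwall's inequality to each quadratic form in Assumption 1(b) gives
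$$
M(\omega+\theta)=\big(1+O(|\theta/\omega|)\big)M(\omega),\qquad|\theta|\le|\omega|/2. \tag{A.1}
$$
The same holds for $\Omega$.

For $0<\rho<1$ define the one-sided residual filter
$$
Q_\rho=\frac{(1+\rho)(1-z)}{2(1-\rho z)},\qquad 1-Q_\rho=\frac{(1-\rho)(1+z)}{2(1-\rho z)}.
$$
From $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$ we obtain
$$
|Q_\rho|\le\min\Big\{1,\frac{|1-z|}{1-\rho}\Big\},\qquad\int|1-Q_\rho^m|^2\le m^2(1-\rho). \tag{A.2}
$$

**Proof of Lemma 1.** Stack $L'w-b$ and $w$ into a vector $a(\omega)$. Then $\mathcal R(w)=\int a^*Ma\gtrsim\int\|a\|^2$.

Choose a smooth, even, positive definite function $k$ supported in $(-1/50,1/50)$, with $k(0)=1$. The kernel $K(\omega)=\sum_jk(j/n)z^j$ is nonnegative and $\int K=1$. Summation by parts shows that its mass on $|\omega|>\omega_0$ is negligible.

Let $\tilde w_j=k(j/n)w_j$. Because $b$ sits at lag zero, the vector corresponding to $\tilde w$ is $\tilde a=K*a$. By Jensen's inequality,
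$$
\int_{|\omega|\ge\omega_1}\tilde a^*M\tilde a\le\int_\theta K(\theta)\int_{|\omega|\ge\omega_1}a(\omega-\theta)^*M(\omega)a(\omega-\theta)\le(1+o(1))\mathcal R(w). \tag{A.3}
$$
The last step uses (A.1) for $|\theta|\le\omega_0$, and $\|M(\omega)\|\lesssim n^{2d}$ for the remaining $\theta$.

Fix an integer $m>d$ with $n^{4+2d}\nu^{-2(m-d)}\to0$. Put
$$
\rho=1-\omega_2,\qquad p=\lfloor n/(50m)\rfloor,\qquad Q=\{(1-\rho^pz^p)Q_\rho\}^m.
$$
Then $Q$ is a polynomial of degree at most $n/50$ that is divisible by $(1-z)^d$. The ratio $Q/Q_\rho^m$ differs negligibly from one. Therefore $Q\tilde w=(1-z)^d\bar v$ for a difference filter $\bar v$ on $T$.

Its stacked vector is $Q\tilde a+(Q-1)(b',0')'$. By (A.2), the second term has squared $M$-norm $O(\omega_2)$, which is $o(\mathcal R(w))$ by (3). With (A.3), this bounds the first part of (4) by $(1+o(1))\mathcal R(w)$. By (A.2) again, the penalty is at most
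$$
Cn^4\omega_2^{-2d}(\omega_1/\omega_2)^{2(m-d)}\int\|\tilde w\|^2=o(\mathcal R(w)).\qquad\blacksquare
$$

**Lemma A.1.** *There is a decomposition $y^0=y^\circ+y^{\rm lo}+y^{\rm rem}$ with the following properties.*

*(a) The restrictions of $y^\circ$ to the two windows of Step 1 and to $T$ are independent. Up to a negligible error, its spectrum is $\varphi^2|1-z|^{2d}\Omega$, where $0\le\varphi\le1$ and $\varphi=1$ for $|\omega|\ge2\omega_0$.*

*(b) With probability tending to one, the $X_a(\theta)$ equal the transforms computed from $y^\circ$, using perturbations that have the same law and are independent of $(\varepsilon,\mu)$.*

*(c) For each $s\in\{y^{\rm lo},y^{\rm rem},\Delta^d\mu\}$, we have $\sup_v|\langle v,s\rangle|/\mathcal R_+(v)^{1/2}=o_p(1)$, where $v$ ranges over difference filters on $T$.*

**Proof.** Let $\varphi$ be a fixed smooth even cutoff evaluated at $\omega/\omega_0$, equal to zero for $|\omega|\le\omega_0$ and one for $|\omega|\ge2\omega_0$. The $l$th derivative of $\varphi\Theta$ is $O(\omega_0^{-l})$, so its $j$th Fourier coefficient is $O((|j|\omega_0)^{-l})$. The coefficients with $|j|>n/25$ therefore have a negligible sum of norms.

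Generate $y^\circ$ from the coefficients with $|j|\le n/25$, $y^{\rm rem}$ from the others, and $y^{\rm lo}$ from $(1-\varphi)\Theta$. The windows are more than $2n/25$ apart, which proves (a). Also $\max_{u\le n}\|y^{\rm rem}_u\|$ is negligible.

We have $E\|\Delta^ly_u^{\rm lo}\|^2\lesssim N\omega_0^{2l+1}$. Hence both $s=y^{\rm lo}$ and $s=\Delta^d\mu$ satisfy $\max_{-n/2\le u\le3n/2}\|\Delta^ls_u\|=O_p(n\omega_0^l)$. Let $\psi$ be a smooth taper supported in $(-1/2,3/2)$. Summing by parts $l$ times gives, uniformly in $\omega$,
$$
\Big\|\sum_u\psi(u/n)s_ue^{-\mathbf iu\omega}\Big\|\le O_p(n^2)\min\{1,(\omega_0/|\omega|)^l\}. \tag{A.4}
$$
This is negligible for $|\omega|\ge\omega_1$.

Conditionally on $(\varepsilon,\mu)$, the perturbed transforms of $y$ and of $y^\circ$ are thus Gaussian vectors with covariance $n^{-2}I$ and negligibly different means. Their total variation distance tends to zero in probability, and maximal coupling gives (b).

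For (c), note that $\int\|v\|^2\lesssim n^{2d}\mathcal R_+(v)$. This handles $y^{\rm rem}$. For the other two sequences take $\psi=1$ on $[0,1]$ and use Parseval's identity with (A.4). Frequencies above $\omega_1$ contribute a negligible multiple of $\mathcal R_+(v)^{1/2}$. Those below contribute at most $O_p(n^2)\,\omega_1^{1/2}\{n^{-4}\mathcal R_+(v)\}^{1/2}$. $\blacksquare$

From now on the $X_a$ are computed from $y^\circ$. Then $\hat\Omega_1$ and $\hat\Omega_2$ are independent, and $\hat v$ is independent of $(y_u^\circ)_{u\in T}$.

**Lemma A.2.** *For the band containing $\omega$ there is a deterministic matrix $\operatorname{diag}(\bar\Phi,\bar\Sigma)$, obtained by integrating $M$ against a positive measure of mass $1+O(\delta)$ supported within $O(\delta\omega)$ of $\omega$, with the following property. Put $\bar\Omega=L\bar\Phi L'+\bar\Sigma$. For deterministic $u_1,u_2\in\mathbb C^N$, with probability $1-O(n^{-4})$,*
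$$
|u_1^*(\hat\Omega_a-\bar\Omega)u_2|\lesssim\Big(\frac{\log n}{\delta n\omega}\Big)^{1/2}(u_1^*\Omega u_1)^{1/2}(u_2^*\Omega u_2)^{1/2}.
$$
*The same bound holds for $\hat\Omega_a-\Omega$ if the first factor is replaced by $\delta$.*

**Proof.** The kernel $|\sum_uh_uz^u|^2$ has mass one, of which a negligible part lies in $|\omega|>\omega_0$. Lemma A.1(a) therefore gives $E\hat\Omega_a=\bar\Omega+O(n^{-2})$, with $\bar\Omega$ of the stated form. By (A.1), $\bar\Omega=(1+O(\delta))\Omega$.

The band contains $k\asymp\delta n\omega$ Fourier frequencies. Take coefficients $\beta_\theta$ with $\sum|\beta_\theta|^2=1$. Apart from the perturbation, $\sum_\theta\beta_\theta u_1^*X_a(\theta)$ is a linear filter of $u_1^*y^\circ$. Its weights have squared norm $O(\omega^{-2d})$, by discrete orthogonality and $h_u^2\lesssim1/n_1$. Its transfer function is negligible at distance more than $\omega/2$ from $\omega$. Within that distance the spectrum of $u_1^*y^\circ$ is $O(\omega^{2d}u_1^*\Omega u_1)$. So the combination has variance $O(u_1^*\Omega u_1)$.

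It follows that $u_1^*\hat\Omega_au_1=\xi'A\xi$, where $\xi$ has independent standardized sub-Gaussian coordinates, $\operatorname{rank}A\le2k$ and $\|A\|\lesssim u_1^*\Omega u_1/k$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$
P(|\xi'A\xi-E\xi'A\xi|>x)\le2\exp\{-C^{-1}\min(x^2/\|A\|_F^2,\ x/\|A\|)\}.
$$
This proves the bound when $u_1=u_2$. Rescaling and polarization give the general case. The last claim follows from $n\omega\ge\nu^2$. $\blacksquare$

A real, well-conditioned change of basis within each group leaves $\chi_t$ unchanged and preserves the assumptions up to constants. We use it to arrange $\operatorname{Re}\bar\Phi(\pi)=I$.

**Lemma A.3.** *With probability tending to one, Step 2 finds the correct number and sizes of groups, and there are orthogonal matrices $O_s$ such that*
$$
\|\hat\ell_{is}-O_s'\ell_{is}\|\le2\eta\,1\{\ell_{is}\ne0\}\qquad\text{for all }i,s.
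$$

**Proof.** Let $\eta_0$ denote $n^{-1/2}+N^{-1}$ times a fixed power of $\log n$, which may change from line to line. Then $\eta_0=o(\eta)$. At frequencies of order $\delta$ or larger, $\max_i\Omega_{ii}\lesssim\delta^{-2d}$. Applying Lemma A.2 to all entries and using Assumption 2(b), we get
$$
\operatorname{Re}\hat\Omega_1(\pi)=LL'+E_1,\qquad\operatorname{Re}\hat\Omega_1(\delta)=L\Psi L'+E_2.
$$
Here $\Psi=\operatorname{Re}\bar\Phi(\delta)$, and $E_1,E_2$ are symmetric with absolute row sums at most $N\eta_0$. Their operator norms obey the same bound.

By Weyl's inequality exactly $r$ eigenvalues are retained, and $\Lambda\asymp NI$. The rows of $\tilde L$ are bounded because $\tilde L\tilde L'\le\operatorname{Re}\hat\Omega_1(\pi)$. The eigenvector equation gives
$$
\tilde L=LB+E_1\tilde L\Lambda^{-1},\qquad B=L'\tilde L\Lambda^{-1},
$$
and each row of the last term in $\tilde L$ is $O(\eta_0)$. Moreover
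$$
B'B=I-\Lambda^{-1}\tilde L'E_1\tilde L\Lambda^{-1}=I+O(\eta_0).
$$
We may thus replace $B$ by an orthogonal matrix at a cost of $O(\eta_0)$, and then $H=B'\Psi B+O(\eta_0)$.

The eigenvalues of block $s$ of $\Psi$ have order $\phi_s(\delta)$. By Assumption 1(c) the grouping is correct, and the gaps between groups are bounded away from zero. The Davis–Kahan (1970) theorem bounds the change in each spectral projection by a constant times the perturbation divided by the gap. Hence $\tilde LU_s=L_sO_s+O(\eta_0)$ row by row. Thresholding at $\eta$ removes every zero row and changes any other row by at most $\eta$. $\blacksquare$

The output of Steps 3 and 4 is unchanged by the rotations $O_s$, so take $O_s=I$. Let $\ell_i'$ be row $i$ of $L$. Lemma A.3 and Assumption 2(c) give, at every frequency,
$$
\|\Phi^{1/2}\ell_i\|\lesssim\sqrt{g_i},\qquad\|\Phi^{1/2}(\hat\ell_i-\ell_i)\|\lesssim\eta\sqrt{g_i},\qquad\|W^{1/2}(\hat L-L)\Phi^{1/2}\|\lesssim\sqrt N\eta. \tag{A.5}
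$$
The exact recovery of zero rows is what makes these bounds uniform as $\omega\to0$.

**Lemma A.4.** *With probability tending to one, uniformly in $|\omega|\ge\omega_1$,*
$$
\hat\Phi=(1+O(\delta))\Phi,\qquad\hat\Sigma=(1+O(\delta^{1/4}))\Sigma.
$$

**Proof.** By (A.5), $\Omega_{ii}\asymp g_i$, so Lemma A.2 gives $\hat W\asymp W$. Assumption 2(d) and (A.5) then imply
$$
u^*\hat Ju\gtrsim\|u_0\|^2+\delta^{-2}\sum_{s\ge1}\|u_s\|^2/\phi_s,
$$
since the loading error subtracts at most $CN\eta^2\sum_{s\ge0}\|u_s\|^2/\phi_s$. For $\omega\ge\delta$ we also have $\hat J\gtrsim\delta^{2d}NI$.

Let $u$ be supported on block $s$, where either $s\ge1$ or $\omega\ge\delta$. The two bounds give $u^*\hat J^{-1}u\lesssim\delta^2u^*\Phi u$. For $p=\hat\Pi'u$, direct calculation shows that
$$
\hat L'p=u-P_0\hat J^{-1}u,\qquad\|P_0\hat J^{-1}u\|^2+p^*\hat W^{-1}p=u^*\hat J^{-1}u.
$$
Since $\Phi_0$ is bounded and $\Sigma\asymp\hat W^{-1}$, it follows that
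$$
p^*(\hat L\Phi\hat L'+\Sigma)p=(1+O(\delta))\,u^*\Phi u.
$$
By (A.5) the left side is $(1+O(\sqrt N\eta))p^*\Omega p$.

The matrix $\hat\Pi$ depends only on the first window. Conditionally on that window, apply Lemma A.2 to $\hat\Omega_2$ and the rows of $\hat\Pi$, in each of the $O(\log^2n)$ bands. This gives $\hat\Phi_s=(1+O(\delta))\Phi_s$. The remaining case, $s=0$ and $\omega<\delta$, follows from $\|\dot\Phi_0\|\le C$.

By Lemma A.2 and (A.5), entry $(i,j)$ of $\hat\Omega_2-\hat L\hat\Phi\hat L'$ is $\Sigma_{ij}+O(\delta\sqrt{g_ig_j})$. A retained off-diagonal entry has $|\Gamma_{ij}|\gtrsim\sqrt\delta$, and a deleted one has $|\Gamma_{ij}|\lesssim\sqrt\delta$. In every case
$$
|\hat\Sigma_{ij}-\Sigma_{ij}|/\sqrt{g_ig_j}\lesssim\min(\sqrt\delta,|\Gamma_{ij}|)\le\delta^{1/4}|\Gamma_{ij}|^{1/2}.
$$
Summing over $j$ gives $\|W^{1/2}(\hat\Sigma-\Sigma)W^{1/2}\|\lesssim\delta^{1/4}$. The claim follows from $\Sigma\asymp W^{-1}$. $\blacksquare$

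### A.2 Main Results

**Proof of Proposition 1.** Let $\gamma_1\le\dots\le\gamma_{n-2}$ be the positive eigenvalues of $D_nD_n'$, with orthonormal eigenvectors $u_k$. The matrix $D_n'D_n$ is the square of the tridiagonal matrix $(-1,2,-1)$ plus a positive semidefinite matrix of rank two. Interlacing therefore gives $\gamma_k\asymp(k/n)^4$. For a standard $I(2)$ series $f$, the coefficients $u_k'f$ are independent $N(0,1/\gamma_k)$.

Write $\xi_k=(u_k'x_i)_{i\le N}$. An index in $\mathcal C$ has $u_k'\tilde c=p_k'\xi_k$, where
$$
p_{ik}=\kappa_i\{\lambda_i\gamma_k/(1+\lambda_i\gamma_k)\}^{m_i}.
$$
These weights are nonnegative and nondecreasing in $k$, and $P_k=\sum_ip_{ik}\le n^2$.

Divide each of the ranges $I_1=[n/2,3n/4]$ and $I_2=[nN^{-1/4},2nN^{-1/4}]$ into $N$ nearly equal blocks. Each block has length $K\gtrsim nN^{-5/4}$, so $K/N\to\infty$.

Fix a block and a nonzero $(p,p_0)\in\mathbb R^{N+1}$. The Gaussian vector $(p'\xi_k-p_0u_k'c)_k$ has comparable covariance eigenvalues. Its mean square is therefore within a factor $1\pm1/4$ of its expectation, except with probability $2e^{-K/C}$. In the norm defined by that expectation, the unit sphere has a $1/4$-net with at most $9^{N+1}$ points. Hence, with probability tending to one, the mean square is at least half its expectation for all $(p,p_0)$ and all blocks at once. With the same probability, every coordinate of every $\xi_k$ in these ranges is $O(\sqrt{N\log n})$.

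Now take any index in $\mathcal C$. The sequence $\log(1+P_k)$ rises by at most $3\log n$ in total, so it rises by at most $6N^{-1}\log n$ on at least half the blocks of each range. Consider such a block, and let $p$ and $P$ be the values of $p_k$ and $P_k$ at its first point. By monotonicity,
$$
|(p_k-p)'\xi_k|\lesssim(1+P)N^{-1/2}(\log n)^{3/2}.
$$
Let $V(p)$ be the expected mean square above with $p_0=1$. The root mean squared error on the block is at least
$$
\{V(p)/2\}^{1/2}-C(1+P)N^{-1/2}(\log n)^{3/2}. \tag{A.6}
$$

Under DGP A we have $\sum_ia_ip_i\ge P$. So on $I_1$,
$$
V(p)\gtrsim(P-1)^2+P^2\gtrsim(1+P)^2.
$$

Under DGP B let $P_k^0=\sum_{i\le N_0}p_{ik}$. If $P^0_{\lceil n/2\rceil}\ge1/3$, then on $I_1$,
$$
V(p)\gtrsim(P-1)^2+1/N_0\gtrsim(1+P)^2/N_0.
$$
Otherwise $P^0<1/3$ throughout $I_2$, where $1/\gamma_k\asymp N$. There,
$$
V(p)\gtrsim(P-1)^2+(P-P^0)^2\gtrsim(1+P)^2.
$$

In each case the first term of (A.6) dominates. Summing over the selected blocks proves the result, because $|I_1|\asymp n$ and $|I_2|\asymp nN^{-1/4}$. $\blacksquare$

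**Proof of Theorem 1.** Work on the event of Lemmas A.3 and A.4, which is determined by the transforms in Step 1.

The quantity $\hat{\mathcal R}(v)^{1/2}$ is an $L^2$ norm. Replacing $(\hat\Phi,\hat\Sigma)$ by $(\Phi,\Sigma)$ changes it by a factor $1+o(1)$. By (A.5),
$$
\|\Phi^{1/2}(\hat L-L)'w\|\lesssim\sqrt N\eta\,\|\Sigma^{1/2}w\|.
$$
Also $\|\Phi^{1/2}(\hat b-b)\|\lesssim\eta$, because $\hat b-b$ lies in the cycle block. Hence, uniformly in $v$,
$$
|\hat{\mathcal R}(v)^{1/2}-\mathcal R_+(v)^{1/2}|\le o(1)\,\mathcal R_+(v)^{1/2}+C\eta. \tag{A.7}
$$
By (3), both $\eta^2$ and $\omega_1$ are $o(R_t)$.

Let $v^{\rm opt}$ attain $R_t$, and let $\bar v$ be the deterministic filter that Lemma 1 builds from it. By (A.7),
$$
\hat R_t\le\hat{\mathcal R}(\bar v)\le(1+o(1))R_t.
$$
In the other direction, (5) and (A.7) give
$$
R_t\le\mathcal R(\hat v)\le\mathcal R_+(\hat v)+o(R_t)\le(1+o(1))\hat R_t+o(R_t).
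$$
Thus $\hat R_t/R_t\to_p1$. In addition, $\mathcal R$ and $\mathcal R_+$ equal $(1+o(1))R_t$ at both $\hat v$ and $\bar v$.

Put $\|v\|_\Omega^2=\int|1-z|^{2d}v^*\Omega v$. For a deterministic $v$ this is the variance of $\langle v,y^0\rangle$. Orthogonality of the projection gives $\|v-v^{\rm opt}\|_\Omega^2=\mathcal R(v)-R_t$ for every $v$ on $\{1,\dots,n\}$. Therefore $\|\bar v-v^{\rm opt}\|_\Omega^2$ and $\|\hat v-\bar v\|_\Omega^2$ are $o(R_t)$. Now write
$$
\hat\chi_t-\chi_t^{\rm opt}=\langle\bar v-v^{\rm opt},y^0\rangle+\langle\hat v-\bar v,y^\circ\rangle+\langle\hat v-\bar v,y^{\rm lo}+y^{\rm rem}\rangle+\langle\hat v,\Delta^d\mu\rangle.
$$

The first term has mean zero and variance $o(R_t)$. In the second, the filter is supported on $T$ and is independent of $y^\circ$ there. By Lemma A.1(a), its conditional second moment is at most $\|\hat v-\bar v\|_\Omega^2$ plus a negligible amount. The last two terms are $o_p(R_t^{1/2})$ by Lemma A.1(c). This proves the first assertion.

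With Gaussian shocks, $(\chi_t^{\rm opt}-\chi_t)/R_t^{1/2}$ is exactly standard normal. The final assertion follows from Slutsky's lemma. $\blacksquare$

**Proof of Corollary 1.** Put $\sigma^2=1/(1+N_0)$ and $\omega_c=\{(1+N_0)/N\}^{1/(2\alpha)}$, so that $r_N=\sigma^2\omega_c$.

*Part (a).* Drop the trend blocks from (2), use $\Sigma\asymp W^{-1}$, and minimize at each frequency. This gives
$$
R_t\gtrsim\int(1+L_0'WL_0)^{-1}\gtrsim\int(1+N_0+N|\omega|^{2\alpha})^{-1}\gtrsim r_N.
$$

For the upper bound, the stationary series carry no common trend by Assumptions 1(c) and 2(c). If $N_0\ge1$, there is thus a vector $p_0$ supported on them with $L'p_0=b$ and $\|p_0\|^2\lesssim1/N_0$. If $N_0=0$, take $p_0=0$. Least squares provides $p_1$, supported on the other series, with $L'p_1=b$ and $\|p_1\|^2\lesssim1/N$.

Take $\rho=1-\omega_c/2$ and $w=Q_\rho^dp_1+(1-Q_\rho^d)p_0$. By (A.2),
$$
\mathcal R(w)\lesssim\sigma^2\int|1-Q_\rho^d|^2+N^{-1}\int|Q_\rho|^{2d}|\omega|^{-2\alpha}\lesssim\sigma^2\omega_c+N^{-1}\omega_c^{1-2\alpha}=2r_N.
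$$
This filter is one-sided, so Lemma 1 and (5) give $R_t\lesssim r_N$. The rate for $\hat\chi_t$ follows from Theorem 1.

*Part (b).* By Lemma 1 and (5), $R_{\lceil n/2\rceil}$ and $R_n$ are asymptotic to the infima of (2) over two-sided and one-sided filters, respectively. Equal weights are optimal within each group. Let $a$ be the scalar filter on the mean of the integrated series. The best filter on the mean of the stationary series is then $N_0\sigma^2(1-a)$, which is one-sided whenever $a$ is. The risk becomes
$$
\int\{\sigma^2|1-a|^2+g|a|^2\}=\sigma^2-2\sigma^2a_0+\int(\sigma^2+g)|a|^2,\qquad g=\frac{|1-z|^{-2\alpha}}{N-N_0},
$$
where $a_0$ is the coefficient at lag zero.

Pointwise minimization and dominated convergence give the two-sided infimum
$$
\int\frac{\sigma^2g}{\sigma^2+g}\sim\frac{r_N}{\pi}\int_0^\infty\frac{dx}{1+x^{2\alpha}}=\frac{r_N}{2\alpha\sin\{\pi/(2\alpha)\}}.
$$

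For one-sided filters we use Szegő's formula: if $f$ is bounded away from zero and $\log f$ is integrable, the minimum of $\int f|a|^2$ with $a_0$ given is $a_0^2\exp\int\log f$. Minimizing over $a_0$ then gives
$$
\sigma^2\Big[1-\exp\Big\{-\int\log(1+g/\sigma^2)\Big\}\Big]\sim\frac{r_N}{\pi}\int_0^\infty\log(1+x^{-2\alpha})\,dx.
$$
Integration by parts shows that the last integral equals $2\alpha\int_0^\infty(1+x^{2\alpha})^{-1}dx$. $\blacksquare$
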